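\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sset}{\mathbb{S}}
\newcommand{\Fcv}{\mathcal{F}_{\mathrm{cv}}}
\newcommand{\Fscv}{\mathcal{F}_{\mathrm{scv}}}
\newcommand{\Reg}{\mathcal{C}}
\newcommand{\Good}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\begin{center}
{\bf\LARGE Superpolynomial lower bounds for stochastic\\[3pt] convex optimization with limited memory}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Cutting-plane methods minimize a convex function of $d$ variables to relative accuracy $d^{-P}$ with $O(Pd\log d)$ first-order queries. They tolerate a small amount of oracle noise, but they use quadratic memory. We prove that under the same noise, every randomized method with $d^{2-\delta}$ bits of memory needs $d^{\Omega(\delta\log P)}$ queries, even for smooth and strongly convex functions. Thus nearly quadratic memory is necessary for the number of noisy queries to be polynomial in the dimension and the number of digits of accuracy.
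\end{abstract}

\section{Introduction}

First-order methods for convex optimization fall into two broad families. Gradient methods store a few vectors, and they reach accuracy $\epsilon$ after a number of queries that is polynomial in $1/\epsilon$. Cutting-plane methods need only $O(d\log(1/\epsilon))$ queries in dimension $d$, but they store on the order of $d^2$ numbers, which is prohibitive for large problems. Limited-memory, sketched and low-rank methods all try to obtain the advantages of both families. It is therefore important to know whether any method with subquadratic memory can come within a polynomial factor of the cutting-plane rate.

The oracle model of Nemirovski and Yudin~\cite{NY} counts only queries, so it does not address this question. Within that model, Agarwal, Bartlett, Ravikumar and Wainwright~\cite{ABRW} determined the complexity of stochastic convex optimization when the noise is comparable to the Lipschitz constant. Gradient methods are optimal in that regime, and their paper closes by asking what effect memory constraints have in general. Woodworth and Srebro~\cite{WS} formalized the question for exact oracles, and asked in particular whether $\mathrm{poly}(d)$ queries suffice with nearly linear memory. Marsden et al.~\cite{MSSV} proved the first lower bound, which has since been strengthened several times~\cite{BZJ,CP,MNS}. To our knowledge, all of the resulting query bounds are polynomial in $d$ and $\log(1/\epsilon)$. Much larger bounds are known for the feasibility problem with a separation oracle~\cite{Blanchard,YB}. They do not transfer to minimization, because the answers of a separation oracle need not be the gradients of any one convex function.

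In this paper, we prove a superpolynomial lower bound for convex minimization with a stochastic oracle. The result has three notable features. First, it applies to randomized methods with $d^{2-\delta}$ bits of memory, for every $\delta>0$. Second, the noise is additive and Gaussian, and it can be so small that cutting-plane methods are unaffected by it. Third, the hard functions are smooth and strongly convex. In particular, the polynomial-query question of~\cite{WS} has a negative answer for noisy oracles. The argument does not cover exact oracles.

The proof uses a hierarchy of increasingly steep random walls, each of which hides the ones before it. Walls and robustly independent queries were introduced in~\cite{MSSV}, and the recursion over layers and nested time intervals follows Blanchard's work on feasibility~\cite{Blanchard}. Blanchard also identifies the obstacle to such a recursion for convex functions: once a method has stored a few points behind a wall, it can read the entire next layer by querying near them. We overcome this obstacle with two new ingredients. One is a random non-convex function that reveals almost nothing to local queries, yet is close enough to a convex function for the noise to conceal the difference. The other is a heavy-tailed matrix ensemble whose kernel is large but expensive to find by matrix-vector products.

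Section~\ref{sec:background} defines the model. Section~\ref{sec:results} states the two main theorems and draws some consequences. Section~\ref{sec:proofs} proves both from a common framework. The appendices contain two technical proofs and the upper bound used for comparison.

\paragraph{Notation:} We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\Sset$ for the closed unit ball of $\R^d$. The orthogonal projections onto a subspace $V$ and its complement are $\Pi_V$ and $\Pi_V^\perp$. Logarithms are natural unless a base is shown. The class $\Reg(B)$ consists of the continuously differentiable functions $u$ such that, on $\Sset$, we have $|u|\le B$, $\|\nabla u\|\le B$, and $\nabla u$ is $B$-Lipschitz.

\section{Background and problem formulation}
\label{sec:background}

We first describe the methods under study, and then the oracles and the functions.

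\subsection{Convex optimization with limited memory}

The task is to minimize a convex function $f$ over $\Sset$. As in~\cite{WS,MSSV}, we restrict only the information that is carried from one query to the next.

\begin{definition}
An $M$-bit method has a random seed $\omega$ and a state $s_t\in\{0,1\}^M$, with $s_1=0$. At time $t=1,\dots,T$ it queries a point $x_t\in\Sset$ that is a function of $(t,s_t,\omega)$. The next state $s_{t+1}$ is a function of $(t,s_t,\omega)$ and the oracle's answer. Its error is $f(x_T)-\min_{\Sset}f$.
\end{definition}

\noindent These functions are arbitrary measurable maps, so computation between queries is unlimited. The seed is independent of $f$ and can be reread at no cost. For a function class $\mathcal F$ and an oracle $\phi$, we let $T^*(\mathcal F,\phi;M,\epsilon)$ be the least $T$ for which some $M$-bit method has expected error at most $\epsilon$ on every $f\in\mathcal F$.

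\subsection{Noisy first-order oracles}

Our main result concerns the following oracle.

\begin{definition}
The Gaussian oracle $\phi_\sigma$ answers a query $x$ with
\[
\phi_\sigma(x,f):=\Big(f(x)+\sigma\zeta_0,\ \ \nabla f(x)+\frac{\sigma}{\sqrt d}\,\zeta\Big),
\]
where $(\zeta_0,\zeta)\in\R\times\R^d$ is a standard Gaussian vector drawn afresh at each query.
\end{definition}

\noindent If $f$ is not differentiable, then $\nabla f(x)$ denotes a subgradient whose norm is at most the Lipschitz constant. The gradient noise has total variance $\sigma^2$. This is a stochastic first-order oracle in the sense of~\cite{ABRW}, but we allow $\sigma$ to be much smaller than the Lipschitz constant. We also consider deterministic errors.

\begin{definition}
A $\sigma$-accurate oracle for $f$ is a fixed map $x\mapsto(\widehat f(x),\widehat z(x))$ such that $|\widehat f(x)-f(x)|\le\sigma$ and $\|\widehat z(x)-\nabla f(x)\|\le\sigma$ for all $x\in\Sset$.
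\end{definition}

\subsection{Function classes of interest}

\begin{definition}
The class $\Fcv(L)$ consists of the convex $L$-Lipschitz functions $f:\Sset\to[-L,L]$. The class $\Fscv(L,\gamma)$ consists of those $f\in\Reg(L)$ for which $f(x)-\frac\gamma2\|x\|^2$ is convex on $\Sset$.
\end{definition}

\noindent Since $\Fscv(L,\gamma)\subseteq\Fcv(L)$, a lower bound for the smooth and strongly convex class holds for both.

\section{Main results and their consequences}
\label{sec:results}

For $L,\epsilon,\sigma>0$, define
\begin{equation}
\label{eq:P}
\Lambda:=\max\Big\{d,\ \frac{\epsilon}{\sigma}\Big\},\qquad
P:=\min\Big\{d,\ \frac{\log(L/\epsilon)}{\log\Lambda}\Big\}.
\end{equation}
In the basic case $\sigma\ge\epsilon/d$ and $L/\epsilon\le d^d$, this simply says that $\epsilon/L=d^{-P}$.

\subsection{Oracle complexity with Gaussian noise}

\begin{theorem}
\label{thm:gauss}
For every $\delta\in(0,1)$ there is a constant $P_0(\delta)$ such that, whenever $P\ge P_0(\delta)$ and $M\le d^{2-\delta}$,
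\begin{equation}
\label{eq:main}
T^*\big(\Fscv(L,\epsilon),\phi_\sigma;M,\epsilon\big)\ \ge\ d^{\frac{\delta}{25}\log P}.
\end{equation}
\end{theorem}

\paragraph{Remarks:} In (a)--(c) we take $\sigma=\epsilon/d$ and $\epsilon/L=d^{-P}$, with $P_0(\delta)\le P\le d$.
\begin{enumerate}
\item[(a)] The difficulty is due to memory. With $O(P^2d^2\log^2d)$ bits, the same oracle allows all of $\Fcv(L)$ to be optimized in $O(Pd\log d)$ queries (Appendix~\ref{app:upper}). For $P=\log d$, the complexity is therefore nearly linear with $d^2\,\mathrm{polylog}(d)$ bits and superpolynomial with $d^{2-\delta}$ bits. The memory exponent $2$ in the theorem is sharp.

\item[(b)] The exponent in~\eqref{eq:main} is unbounded. No method with $d^{2-\delta}$ bits therefore has a guarantee of the form $\mathrm{poly}(d,\log(L/\epsilon))$. This is visible already at inverse-polynomial accuracy: for every $C$ there is a constant $P$ at which $d^C$ queries are needed. When $P$ is a fixed positive power of $d$, the bound is $d^{\Omega(\log d)}$.

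\item[(c)] The bound does not come from the space needed to write down a solution. Stochastic gradient descent solves the problem with $O(Pd\log d)$ bits and $O(d^{2P})$ queries.

\item[(d)] The theorem holds for all larger noise levels as well. With unrestricted memory, averaging repeated queries gives a bound that is polynomial in $d$, $\sigma/\epsilon$ and $\log(L/\epsilon)$; see~\cite{MOSZ} for sharp results of this kind. Theorem~\ref{thm:gauss} shows that such a logarithmic dependence on the Lipschitz constant requires nearly quadratic memory. In the other direction, the bound stays superpolynomial for noise far below $\epsilon/d$, provided that $\log\Lambda=o(\log(L/\epsilon))$.

\item[(e)] Functions in $\Fscv(L,\epsilon)$ have condition number at most $\kappa=L/\epsilon$. Consequently, no limited-memory quasi-Newton method, or other scheme with $d^{2-\delta}$ bits, can both tolerate this noise and converge in $\mathrm{poly}(d,\log\kappa)$ gradient evaluations on all smooth and strongly convex functions.
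\end{enumerate}

\subsection{Oracle complexity with bounded errors}

The noise need not be random.

\begin{theorem}
\label{thm:bounded}
Under the conditions of Theorem~\ref{thm:gauss}, suppose that an $M$-bit method has expected error at most $\epsilon$ for every $f\in\Fscv(L,\epsilon)$ and every $\sigma$-accurate oracle for $f$. Then it makes at least $d^{\frac{\delta}{25}\log P}$ queries.
\end{theorem}

\paragraph{Remark:} The oracle used in the proof returns the exact value and gradient of a single continuously differentiable function. It does not adapt to the method or change over time.

\section{Proofs of results}
\label{sec:proofs}

Section~\ref{sec:framework} constructs the hard instances and proves a lower bound for an auxiliary exact oracle. Sections~\ref{sec:pf1} and~\ref{sec:pf2} deduce the theorems.

\subsection{Framework and basic results}
\label{sec:framework}

We use $J$ independent random matrices $W_1,\dots,W_J$. The oracle reveals information about $W_j$ only at points very close to the kernels of $W_{j+1},\dots,W_J$. Each new direction among such points yields essentially one product with $W_j$. To find $k$ new directions in the kernel of $W_j$, where $k$ is more than the method can store, one needs $Kk$ such products, with $K=d^{\Omega(\delta)}$. These in turn require $Kk$ directions in the kernel of $W_{j+1}$. The cost is thus multiplied by $K$ at each level.

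Throughout, we fix $\delta$ and assume that $P$ is large in terms of $\delta$. Since $P\le d$, the dimension is then large too, and $o(1)$ denotes a quantity that tends to zero as $P\to\infty$. Let $a\ge8$ be the universal constant of Lemma~\ref{lem:mask} below, and let $J$ be the largest integer with $a\,60^J\le P$. Set
\[
n:=\Big\lfloor\frac{d}{2J}\Big\rfloor,\qquad B_0:=\Lambda^{aJ},\qquad B_j:=B_{j-1}^{30},\qquad
\rho_0:=B_0^{-1},\qquad \rho_j:=B_{j-1}^{-14}
\]
for $1\le j\le J$. Then $J\le\log d$, $n\ge d/(4\log d)$, $\rho_j\ge B_j^{-1}$, and
\begin{equation}
\label{eq:B}
B_0\ \ge\ \max\{d^a,\ 4d^7,\ (d+1)^3d^J\},\qquad
64B_J\ \le\ \Lambda^{aJ30^J+1}\ \le\ \Lambda^P\ \le\ L/\epsilon .
\end{equation}

\subsubsection{Constructing a difficult family of functions}

Let $G\in\R^{n\times n}$ and $G'\in\R^{n\times d}$ have independent standard Gaussian entries, and put
\begin{equation}
\label{eq:W}
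A:=G^{-1}G',\qquad W:=A^\top A .
\end{equation}
Let $W_1,\dots,W_J$ be independent copies of $W$. Write $q_j(x):=x^\top W_jx$, and let $H$ be the intersection of their kernels. With $e_1$ the first coordinate vector, define the event
\[
\Good:=\Big\{\max_j\|W_j\|\le d^7\ \text{ and }\ \|\Pi_He_1\|^2\ge\tfrac14\Big\}.
\]
We claim that $\Prob[\Good]=1-o(1)$. Each column of $A$ has the norm of a standard Gaussian vector in $\R^n$ divided by an independent standard Gaussian scalar (Appendix~\ref{app:null}). This norm exceeds $d^3$ with probability at most $d^{-5/2}$, and a union bound over the $Jd$ columns gives the first condition. The subspace $H$ is uniformly distributed and has dimension at least $d/2$. Hence $\|\Pi_He_1\|^2$ is a beta variable with mean at least $1/2$ and variance at most $1/(2d)$, which gives the second.

We conceal the fine structure of each $q_j$ by gluing together independent random quadratics. The following lemma, proved in Appendix~\ref{app:mask}, supplies the partition of unity.

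\begin{lemma}
\label{lem:mask}
There is a universal constant $a\ge8$ with the following property. For all $d\ge2$ and $\rho>0$, there is a locally finite family of smooth functions $\chi_c$, indexed by centers $c\in\R^d$, such that $\sum_c\chi_c=1$, the support of $\chi_c$ lies within distance $\rho$ of $c$, and every point lies in at most $d+1$ supports. Moreover, let $\xi_c(x):=(1,(x-c)/\rho)\in\R^{d+1}$. For any matrices $U_c\in[-1,1]^{(d+1)\times(d+1)}$, the function $R:=\sum_c\chi_c\,\xi_c^\top U_c\,\xi_c$ satisfies
\[
|R|\le d^a,\qquad\|\nabla R\|\le d^a/\rho,\qquad\|\nabla^2R\|\le d^a/\rho^2 .
\]
\end{lemma}

Let $R_j$ be this function at scale $\rho_j$, where all entries of all the matrices $U_c$, at all levels, are independent and uniform on $[-1,1]$. The \emph{mask} at level $j$ is $N_j:=B_{j-1}^{-16}R_j$. It satisfies
\begin{equation}
\label{eq:N}
|N_j|\le B_{j-1}^{-15},\qquad\|\nabla N_j\|\le B_{j-1}^{-1},\qquad\|\nabla^2N_j\|\le B_{j-1}^{13}.
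\end{equation}

Let $\psi(u)$ equal $0$ for $u\le0$, $u^2/2$ for $0\le u\le1$, and $u-\frac12$ for $u\ge1$. This function is convex, and $\psi'$ is $1$-Lipschitz with values in $[0,1]$. Starting from $f_0(x)=h_0(x):=\frac12\|x\|^2-\ip{e_1}{x}$, define for $j=1,\dots,J$
\begin{equation}
\label{eq:construction}
\begin{aligned}
v_j(x)&:=B_{j-1}^{10}\,q_j(x)+B_{j-1}\big(\|x\|^2-3\big)-h_{j-1}(x),\\
f_j&:=f_{j-1}+\psi(v_j),\\
h_j&:=h_{j-1}+\psi(v_j+N_j).
\end{aligned}
\end{equation}
The objective is $f:=f_J$, and $h:=h_J$ is its masked companion. It is important that $v_j$ subtracts $h_{j-1}$ rather than $f_{j-1}$. Otherwise the steep gradient of wall $j$ would measure the unmasked function $f_{j-1}$ to a precision far below the noise level.

\begin{lemma}
\label{lem:properties}
On the event $\Good$, the following statements hold.
\begin{enumerate}
\item[(a)] The functions $f_j$ and $h_j$ belong to $\Reg(B_j)$, and $f\in\Fscv(B_J,1)$.
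\item[(b)] On $\Sset$ we have $|f-h|\le4/B_0$ and $\|\nabla f-\nabla h\|\le4/B_0$.
\item[(c)] If $x\in\Sset$ and $q_j(x)>6B_{j-1}^{-9}$, then $h_j$ has the same value and gradient at $x$ as the function $B_{j-1}^{10}q_j+N_j+B_{j-1}(\|\cdot\|^2-3)-\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) by induction, the case $j=0$ being clear. Write $B=B_{j-1}$. Since $\|W_j\|\le B/4$ and $h_{j-1}\in\Reg(B)$, we have $v_j\in\Reg(B^{11})$, and so $v_j+N_j\in\Reg(2B^{13})$ by~\eqref{eq:N}. If $u\in\Reg(C)$, then $\psi(u)\in\Reg(C^2+C)$. It follows that $f_j,h_j\in\Reg(B^{30})$. Because $\nabla h_{j-1}$ is $B$-Lipschitz, $B\|x\|^2-h_{j-1}(x)$ is convex on $\Sset$. Hence $v_j$ and $\psi(v_j)$ are convex, and $f$ inherits the strong convexity of $f_0$.

For (b), we have $f-h=\sum_j[\psi(v_j)-\psi(v_j+N_j)]$. The $j$th term is at most $|N_j|$ in absolute value, and its gradient has norm at most
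\[
|N_j|\,\|\nabla v_j\|+\|\nabla N_j\|\ \le\ B^{-4}+B^{-1}\ \le\ 2/B_{j-1}.
\]
Summing over $j$ gives the claim.

For (c), observe that on $\Sset$,
\begin{equation}
\label{eq:v}
B^{10}q_j-4B\ \le\ v_j\ \le\ B^{10}q_j-B .
\end{equation}
At the given point, $v_j+N_j>2B-1>1$. Thus $\psi$ is in its affine range, and $h_{j-1}$ cancels in~\eqref{eq:construction}.
\end{proof}

\subsubsection{Optimizing well requires passing every wall}

For $0\le j\le J$, define
\[
Z_j:=\big\{x\in\Sset\ :\ q_i(x)\le6B_{i-1}^{-9}\ \text{ for all } i>j\big\},
\]
so that $Z_0\subseteq Z_1\subseteq\dots\subseteq Z_J=\Sset$. By Lemma~\ref{lem:properties}(c), outside $Z_j$ the value and gradient of $h$ can be computed from the levels $i>j$ alone.

\begin{lemma}
\label{lem:opt}
On the event $\Good$, every $x\in\Sset$ with $f(x)-\min_\Sset f\le\frac1{16}$ satisfies $x\in Z_0$ and $\|x\|>\rho_0$.
\end{lemma}

\begin{proof}
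By~\eqref{eq:v}, $f=f_0$ on $H\cap\Sset$. Therefore $\min_\Sset f\le f_0(\Pi_He_1)\le-\frac18$, and so $f_0(x)\le f(x)\le-\frac1{16}$. This forces $\|x\|\ge\frac1{16}$. Since $f_0\ge-\frac12$, it also gives $\psi(v_j(x))\le\frac12$ for every $j$, that is, $v_j(x)\le1$. Now~\eqref{eq:v} yields $B_{j-1}^{10}q_j(x)\le4B_{j-1}+1\le6B_{j-1}$.
\end{proof}

\subsubsection{Lower bounds on finding null vectors}

The kernel of $W$ occupies most of $\R^d$. Nevertheless, $m$ matrix-vector products uncover only $O(m^2/n)$ directions close to it.

\begin{lemma}
\label{lem:null}
Let $W$ be as in~\eqref{eq:W}, and let $m\le n/4$. Suppose that a deterministic procedure adaptively chooses at most $m$ vectors $x$ and observes $Wx$ for each. The probability that their span contains an $\ell$-dimensional subspace on which $x^\top Wx\le\|x\|^2$ is at most $3^{m^2}2^{-n\ell/4}$.
\end{lemma}

\noindent The proof is in Appendix~\ref{app:null}. It shows that a ratio of determinants is a product of independent beta variables, whatever the procedure. This is an adaptive form of the classical factorization of Wilks' statistic. The use of an invariant ensemble with an explicit posterior to bound matrix-vector complexity follows Braverman et al.~\cite{BHSW}, who work with Wishart matrices.

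\subsubsection{Oracle answers and matrix-vector products}

For the rest of Section~\ref{sec:framework}, fix an $M$-bit method that makes $T\le d^J$ queries and receives the exact answers $(h(x),\nabla h(x))$. For a time $t$ and a state $s\in\{0,1\}^M$, the \emph{$(t,s)$-run} is the sequence of queries $x_t,\dots,x_T$ obtained by starting the method at time $t$ in state $s$, with the same seed.

Given a run and a time interval $I$, let $r_j(I)$ be the greatest length of a subsequence $y_1,y_2,\dots$ of the queries made during $I$ such that
\begin{equation}
\label{eq:indep}
y_i\in Z_j\quad\text{and}\quad\operatorname{dist}\big(y_i,\operatorname{span}(y_1,\dots,y_{i-1})\big)>\rho_j\qquad\text{for every } i .
\end{equation}
Property~\eqref{eq:indep} passes to subsequences. Define $m(k):=\lfloor\sqrt{nk}/8\rfloor$.

\begin{lemma}
\label{lem:level}
Fix $1\le j\le J$, $1\le k\le n$, a time $t$ and a state $s$. The probability that $\Good$ holds and the $(t,s)$-run has an interval $I=[t,t']$ with
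\begin{equation}
\label{eq:bad}
r_{j-1}(I)\ge k\qquad\text{and}\qquad r_j(I)\le m(k)
\end{equation}
is at most $3\cdot2^{-nk/16}$.
\end{lemma}

\begin{proof}
Write $B=B_{j-1}$, $\rho=\rho_j=B^{-14}$, $m=m(k)$ and $\ell=\lceil k/2\rceil$. Condition on the seed and on the matrices and masks of all levels other than $j$. We may assume that these matrices have norm at most $d^7$.

We follow the run while maintaining a subspace $V$, initially $\{0\}$. Call a query \emph{fresh} if it lies in $Z_j$ at distance more than $\rho$ from $V$. We add each of the first $m$ fresh queries to $V$, and we stop if a further one occurs. Let $\mathcal A$ be the event that the final $V$ contains an $\ell$-dimensional subspace on which $q_j(x)\le\|x\|^2$.

\smallskip
\emph{Step 1: On $\Good$, condition~\eqref{eq:bad} implies $\mathcal A$.} The fresh queries satisfy~\eqref{eq:indep}, so $r_j(I)\le m$ means that we do not stop during $I$. Let $y_1,\dots,y_k$ witness $r_{j-1}(I)\ge k$. These points lie in $Z_{j-1}\subseteq Z_j$, so each is within $\rho$ of its projection $y_i'$ onto the final $V$.

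The singular values of the matrix with columns $y_i$ are at most $\sqrt k\le B$, and their product exceeds $\rho_{j-1}^k\ge B^{-k}$. The $\ell$th largest is therefore at least $B^{-3}$, since otherwise the product would be less than $B^{(\ell-1)-3(k-\ell+1)}\le B^{-k}$. For every unit vector $\alpha$ in the span of the top $\ell$ right singular vectors, we obtain
\[
\Big\|\sum_i\alpha_iy_i'\Big\|\ \ge\ B^{-3}-\sqrt k\,\rho\ \ge\ \tfrac12B^{-3}.
\]
On the other hand, $y_i\in Z_{j-1}$ gives $\sqrt{q_j(y_i')}\le\sqrt6\,B^{-9/2}+\sqrt B\,\rho\le3B^{-9/2}$. Since $\sqrt{q_j}$ is a seminorm and $k\le B$,
\[
\sqrt{q_j\Big(\sum_i\alpha_iy_i'\Big)}\ \le\ 3\sqrt k\,B^{-9/2}\ \le\ 3B^{-4}\ \le\ \tfrac12B^{-3}.
\]
The vectors $\sum_i\alpha_iy_i'$ thus span a subspace as required by $\mathcal A$.

\smallskip
\emph{Step 2: Simulating the oracle.} We describe a simulator that reproduces the run whenever $\|W_j\|\le d^7$. It answers a query outside $Z_j$ by Lemma~\ref{lem:properties}(c), without using level $j$. Membership in $Z_j$ also does not depend on level $j$. To answer a query $x\in Z_j$, by~\eqref{eq:construction} it suffices to know the value and gradient at $x$ of
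\[
B^{10}q_j+N_j=\sum_c\chi_c\,Y_c,\qquad\text{where}\quad Y_c:=B^{10}q_j+B^{-16}\,\xi_c^\top U_c\,\xi_c .
\]
So it suffices to know the polynomials $Y_c$ for the at most $d+1$ centers whose supports contain $x$.

If $x$ is fresh, the simulator first requests $W_jx$ and updates $V$. It thus always knows $W_j\Pi_V$, and now $\operatorname{dist}(x,V)\le\rho$. It then \emph{opens} each required center $c$ that it has not opened before, as follows. For all $y\in\R^d$ we have $\Pi_V^\perp y=E\,\xi_c(y)$, where $E:=[\,\Pi_V^\perp c,\ \rho\,\Pi_V^\perp\,]\in\R^{d\times(d+1)}$. Hence
\[
Y_c(y)=B^{10}\big[q_j(y)-q_j(\Pi_V^\perp y)\big]+B^{-16}\,\xi_c(y)^\top U_c'\,\xi_c(y),
\qquad U_c':=U_c+B^{26}E^\top W_jE .
\]
The bracket is determined by $W_j\Pi_V$. The simulator requests $U_c'$, and from then on it knows $Y_c$. In summary, its behavior is a deterministic function of at most $m$ products with $W_j$ and at most $(d+1)T$ matrices $U_c'$.

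\smallskip
\emph{Step 3: Change of measure.} Since $\|x-c\|\le\rho$, the columns of $E$ have norm at most $2\rho$. If $\|W_j\|\le d^7\le B/4$, then every entry of $U_c'-U_c$ is at most $B^{26}(2\rho)^2B/4=1/B$ in absolute value. The matrix $U_c$ has no influence on the run before $c$ is opened. Therefore, given $W_j$ and the past, $U_c'$ is uniform on a translate of $[-1,1]^{(d+1)^2}$ contained in the cube $[-1-\frac1B,1+\frac1B]^{(d+1)^2}$.

Consider an ideal experiment in which the requested matrices are instead uniform on this larger cube, independently of each other and of $W_j$. For each $W_j$ of norm at most $d^7$, the likelihood ratio of the real experiment to the ideal one is at most $(1+1/B)^{(d+1)^3T}\le e$, by~\eqref{eq:B}. In the ideal experiment we may draw the matrices in advance and condition on them. The simulator is then a procedure covered by Lemma~\ref{lem:null}. We conclude that
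\[
\Prob[\Good\cap\mathcal A]\ \le\ e\,3^{m^2}2^{-n\ell/4}\ \le\ e\,2^{nk/32-nk/8}\ \le\ 3\cdot2^{-nk/16}.\qedhere
\]
\end{proof}

\subsubsection{Multiplying the costs of the levels}

The probability in Lemma~\ref{lem:level} is small enough to permit a union bound over all memory states. This is the only place where the memory constraint is used.

\begin{lemma}
\label{lem:core}
Suppose that $M\le d^{2-\delta}$ and $T<d^{\frac{\delta}{25}\log P}$. For any $M$-bit method that receives the answers $(h(x),\nabla h(x))$,
\[
\Prob\Big[\Good\ \text{holds and}\ f(x_T)-\min_\Sset f\le\tfrac1{16}\Big]=o(1).
\]
\end{lemma}

\begin{proof}
Set $k:=\lceil d^{1-\delta/2}\rceil$, $K:=\lfloor m(k)/k\rfloor$ and $j_0:=\lceil\log_2(4/\delta)\rceil$. Recall that $n\ge d/(4\log d)$, and note that $\log60<5$. For large $P$ we therefore have
\[
k\le n,\qquad d^{\delta/5}\le K\le d,\qquad J-j_0\ge\tfrac15\log P .
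\]
In particular, $T<K^{J-j_0}\le d^J$.

Define $k_0:=1$ and $k_j:=\min\{k,m(k_{j-1})\}$. With $n':=n/256$, we have $m(u)\ge\sqrt{n'u}$ for all $u\ge1$, and also $m(k)\ge k$. By induction, $k_j\ge\min\{k,(n')^{1-2^{-j}}\}$. Since $(n')^{1-\delta/4}\ge k$ for large $d$, it follows that $k_{j_0}=k$.

We apply Lemma~\ref{lem:level} in two ways. For $j\le j_0$, we use the parameter $k_{j-1}$ and the $(1,0)$-run, which is the actual run. For $j>j_0$, we use the parameter $k$ and every pair $(t,s)$. The total probability of these exceptional events is at most
\[
3j_0\,2^{-n/16}+3JT\,2^{M}\,2^{-nk/16}=o(1),
\]
because $nk\ge d^{2-\delta/2}/(4\log d)$ and $\log T\le\log^2d$.

Suppose that $\Good$ holds, that no exceptional event occurs, and that the error is at most $\frac1{16}$. Lemma~\ref{lem:opt} gives $r_0([1,T])\ge1$. The first application then gives $r_j([1,T])\ge k_j$ for $j=1,\dots,j_0$ in turn, so that $r_{j_0}([1,T])\ge k$.

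Now let $j>j_0$, and let $I=[t,t']$ be any interval of the actual run with $r_{j-1}(I)\ge k$. From time $t$ onward, the actual run coincides with the $(t,s_t)$-run. The second application gives $r_j(I)>m(k)\ge Kk$. Cutting a witnessing subsequence into $K$ consecutive blocks produces $K$ disjoint subintervals of $I$, each with $r_j\ge k$. By induction on $j$, the interval $[1,T]$ contains $K^{J-j_0}$ disjoint nonempty intervals. This contradicts $T<K^{J-j_0}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}
\label{sec:pf1}

On the event $\Good$, the function $F:=64\epsilon f$ belongs to $\Fscv(L,\epsilon)$, by Lemma~\ref{lem:properties}(a) and~\eqref{eq:B}. Consider an $M$-bit method with $T<d^{\frac{\delta}{25}\log P}\le d^J$ queries. After rescaling the answers, access to $\phi_\sigma(\cdot,F)$ is the same as access to $\phi_{\sigma'}(\cdot,f)$, where $\sigma':=\sigma/(64\epsilon)\ge1/(64\Lambda)$.

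Fix an instance in $\Good$, and compare the runs under $\phi_{\sigma'}(\cdot,f)$ and $\phi_{\sigma'}(\cdot,h)$. Given the past, the two answers are Gaussian with the same covariance, and their means are close by Lemma~\ref{lem:properties}(b). By the chain rule, the Kullback--Leibler divergence between the two transcripts is at most
\[
T\cdot\frac{d+1}{2\sigma'^2}\Big(\frac4{B_0}\Big)^2\ =\ O\Big(\frac{d^{J+1}\Lambda^2}{\Lambda^{16J}}\Big)\ =\ o(1).
\]
By Pinsker's inequality, the two laws of $x_T$ differ by $o(1)$ in total variation, uniformly over the instance.

A method that uses $\phi_{\sigma'}(\cdot,h)$ is an $M$-bit method that uses the exact answers $(h,\nabla h)$, since the noise can be made part of its seed. Lemma~\ref{lem:core} therefore applies to it. Since $\Prob[\Good]=1-o(1)$, we conclude that under the true oracle, conditionally on $\Good$, the error on $f$ exceeds $\frac1{16}$ with probability at least $\frac12$. The conditional expected error on $F$ is then at least $64\epsilon/32=2\epsilon$. Hence some $F\in\Fscv(L,\epsilon)$ has expected error greater than $\epsilon$. \qed

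\subsection{Proof of Theorem~\ref{thm:bounded}}
\label{sec:pf2}

Take $F=64\epsilon f$ as before, and let the oracle return $64\epsilon\,(h(x),\nabla h(x))$. On $\Good$, Lemma~\ref{lem:properties}(b) bounds its errors by $256\epsilon/B_0\le\epsilon/\Lambda\le\sigma$, so it is $\sigma$-accurate for $F$. If $T<d^{\frac{\delta}{25}\log P}$, then Lemma~\ref{lem:core} shows that the expected error on $F$, conditionally on $\Good$, is at least $2\epsilon$. \qed

\section{Discussion}

We have shown that, in the presence of slight noise, memory decides whether convex optimization has polynomial oracle complexity. With roughly $d^2$ bits the number of queries is linear in $d\log(L/\epsilon)$, whereas with $d^{2-\delta}$ bits it is bounded by no polynomial in this quantity. Noise enters the proof only once, when the convex objective is exchanged for a nearby non-convex function whose exact oracle is much less informative. This step may be useful for other lower bounds in which convexity limits what an adversary can hide.

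Two questions are not settled here. The first is the exact growth of the exponent: we prove $d^{\Omega(\log P)}$, while stochastic gradient descent gives $d^{O(P)}$. The logarithm arises because each of our walls has a steepness that is a fixed power of the previous one. The second is the case of an exact oracle. There our construction gives no hardness, since arbitrarily small perturbations of one stored point behind the steeper walls reveal the Hessian of the next wall.

\appendix

\section{Proof of Lemma~\ref{lem:mask}}
\label{app:mask}

By scaling, we may take $\rho=1$. We use the standard device of shifted grids. Let $w:=1/\sqrt d$, and consider the $d+1$ partitions of $\R^d$ into cubes of side $w$ obtained by shifting the standard grid by $\frac{iw}{d+1}(1,\dots,1)$, for $i=0,\dots,d$. The points $c$ are the centers of all these cubes.

Let $b:\R\to[0,1]$ be smooth, supported inside $(-\frac w2,\frac w2)$, and equal to $1$ for $|t|\le\frac w2-\frac{w}{2(d+1)}$. We can arrange that $|b'|=O(d^{3/2})$ and $|b''|=O(d^3)$. Put $b_c(x):=\prod_{l=1}^db(x_l-c_l)$. The support of $b_c$ lies inside its cube, and hence within distance $1$ of $c$. Every point lies in at most one support from each grid.

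Fix $x$. Each coordinate of $x$ is at distance less than $\frac{w}{2(d+1)}$ from a dividing hyperplane of at most one grid. There are $d$ coordinates and $d+1$ grids, so $b_c(x)=1$ for some $c$. Thus $1\le\sum_cb_c\le d+1$, and we set $\chi_c:=b_c/\sum_{c'}b_{c'}$.

By the product and quotient rules, the derivatives of $\chi_c$ of order at most two are bounded by a fixed polynomial in $d$. The same holds for $\xi_c^\top U_c\xi_c$ on the support of $\chi_c$, where $\|\xi_c\|^2\le2$ and $\|U_c\|\le d+1$. At most $d+1$ terms of $R$ contribute at any point, and the lemma follows. \qed

\section{Proof of Lemma~\ref{lem:null}}
\label{app:null}

\paragraph{The law of $A$:} Given $G$, the density of $A$ is proportional to $|\det G|^d\exp(-\frac12\operatorname{tr}(GAA^\top G^\top))$. We integrate against the Gaussian law of $G$ and substitute $G\mapsto G(I+AA^\top)^{-1/2}$. This shows that $A$ has density proportional to
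\begin{equation}
\label{eq:density}
\det(I+AA^\top)^{-(n+d)/2}=\det(I+A^\top A)^{-(n+d)/2}.
\end{equation}

More generally, let $X\in\R^{(n-t)\times(d-t)}$ have density proportional to $\det(I+XX^\top)^{-(n+d)/2}$. Write $X=[\,z,\ (I+zz^\top)^{1/2}X'\,]$, where $z$ is the first column. Then
\[
\det(I+XX^\top)=(1+\|z\|^2)\det(I+X'X'^\top),
\]
and the Jacobian is $(1+\|z\|^2)^{(d-t-1)/2}$. So $z\in\R^{n-t}$ has density proportional to $(1+\|z\|^2)^{-(n+t+1)/2}$. This is the law of a standard Gaussian vector divided by an independent chi variable with $2t+1$ degrees of freedom. By rotation invariance, for every fixed unit vector $u$,
\begin{equation}
\label{eq:beta}
\frac{\|Xu\|^2}{1+\|Xu\|^2}\ \sim\ \mathrm{Beta}\Big(\frac{n-t}2,\ t+\frac12\Big).
\end{equation}

\paragraph{The effect of one query:} We may assume that the procedure makes exactly $m$ queries $x_1,\dots,x_m$ and that they are orthonormal. We give it extra information. After query $i$ we reveal $Ax_i$ and then $A^\top y_i$, where $y_1,y_2,\dots$ is the Gram--Schmidt orthonormalization of $Ax_1,Ax_2,\dots$. These data determine $Wx_i$. (The calculation below shows inductively that the vectors $Ax_i$ are almost surely linearly independent.)

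Each observation is a linear function of $A$ whose coefficients depend only on earlier observations. By induction, the conditional density of $A$ is the normalized restriction of~\eqref{eq:density} to the affine space of matrices consistent with the observations. After $t$ queries, extend $x_1,\dots,x_t$ and $y_1,\dots,y_t$ to orthonormal bases. In these bases,
\[
A=\begin{pmatrix}A_{11}&A_{12}\\0&A_{22}\end{pmatrix},
\]
where $A_{11}\in\R^{t\times t}$ and $A_{12}$ are known, and $A_{22}$ is unconstrained. The Schur complement of the leading $t\times t$ block of $I+A^\top A$ is $\Gamma+A_{22}^\top A_{22}$, where
\[
\Gamma:=I+A_{12}^\top(I+A_{11}A_{11}^\top)^{-1}A_{12}
\]
is known. Consequently, $X:=A_{22}\Gamma^{-1/2}$ has conditional density proportional to $\det(I+XX^\top)^{-(n+d)/2}$.

Let $Q_t:=[x_1,\dots,x_t]$, and define
\[
D_t:=\frac{\det(Q_t^\top WQ_t)}{\det(I+Q_t^\top WQ_t)},\qquad D_0:=1 .
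\]
Identify the next query with a unit vector $x\in\R^{d-t}$. It multiplies the numerator by $\|A_{22}x\|^2$ and the denominator by $x^\top\Gamma x+\|A_{22}x\|^2$. Hence $D_{t+1}/D_t$ is the variable in~\eqref{eq:beta}, with $u=\Gamma^{1/2}x/\|\Gamma^{1/2}x\|$. Conditionally on the past, it has that beta law.

\paragraph{A negative moment:} Let $t<m\le n/4$ and $\alpha:=(n-t)/2\ge3n/8$. The law $\mathrm{Beta}(\alpha,t+\frac12)$ stochastically dominates $\mathrm{Beta}(\alpha,t+1)$. Therefore
\[
\E\Big[(D_{t+1}/D_t)^{-n/4}\ \Big|\ \text{past}\Big]\ \le\ \prod_{i=0}^{t}\frac{\alpha+i}{\alpha+i-n/4}\ \le\ 3^{t+1},
\]
and so $\E[D_m^{-n/4}]\le3^{m(m+1)/2}\le3^{m^2}$. On the event in the lemma, $Q_m^\top WQ_m$ has at least $\ell$ eigenvalues in $[0,1]$, by the Courant--Fischer theorem. Since $D_m$ is the product of $\theta/(1+\theta)$ over its eigenvalues $\theta$, we then have $D_m\le2^{-\ell}$. Markov's inequality completes the proof. \qed

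\section{Upper bounds via cutting planes}
\label{app:upper}

We verify the upper bound quoted after Theorem~\ref{thm:gauss}, following the finite-memory analysis of the center-of-gravity method in~\cite{WS}. Let $f\in\Fcv(L)$, $\sigma\le\epsilon/d$ and $2\le L/\epsilon\le d^d$, with $d$ large.

The method stores every answer $(\widehat f_t,\widehat z_t)$, after rounding it to an $\epsilon/32$-net of the interval and of the ball of radius $2L$. This takes $O(d\log(L/\epsilon))$ bits per answer. At time $t$ it queries the centroid $x_t$ of
\[
\big\{y\in\Sset\ :\ \ip{\widehat z_s}{y-x_s}\le0\ \text{ for all } s<t\big\},
\]
which it can recompute from the stored answers. It stops after $T=O(d\log(L/\epsilon))$ steps, or earlier if some $\widehat z_t=0$. Its final query is the point with the smallest stored value.

With probability $1-Te^{-\Omega(d^2)}$, all stored answers are within $\epsilon/16$ of the truth. The complementary event contributes at most $2LTe^{-\Omega(d^2)}\le\epsilon/2$ to the expected error, so assume that the answers are accurate. Let $x^*$ be a minimizer and $\eta:=\epsilon/(16L)$. By Gr\"unbaum's inequality, each cut through the centroid retains at most a fraction $1-1/e$ of the volume. Hence, whichever way the method stops, there are a time $t$ and a point $y\in(1-\eta)x^*+\eta\Sset$ with $\ip{\widehat z_t}{y-x_t}\ge0$. By convexity,
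\[
f(x_t)\ \le\ f(y)+\epsilon/8\ \le\ f(x^*)+\epsilon/4 .
\]
Selecting by stored values loses at most a further $\epsilon/8$. The expected error is thus at most $\epsilon$, with $O(d\log(L/\epsilon))$ queries and $O(d^2\log^2(L/\epsilon))$ bits.

\end{document}
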